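\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{frontmatter}

\title{On the Number of Derivative-enhanced Samples that Determine a Polynomial Chaos Expansion:\\ A Multivariate P\'olya Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Derivatives of a Quantity of Interest are added to the data for a polynomial chaos expansion (PCE) so that fewer samples are needed. The saving cannot be found by counting equations, because derivative rows may be linearly dependent for every choice of samples. In this work, we determine the number of samples needed for exact recovery, up to an optimal factor. The result covers every downward closed truncation, every orthogonal polynomial product basis, and every pattern of partial derivatives, which may vary from sample to sample. The classical necessary condition for such problems is that of P\'olya. It is sufficient in one variable, but not in two. We prove that, for derivatives of order at most $m$, it becomes sufficient in every dimension and degree after oversampling by the factor $m+1$, and that the factor $m$ is not enough. When all derivatives up to order $m$ are sampled in $d$ variables, the worst-case factor is exactly $(m+1)(d+1)/(m+d+1)$. The same bounds hold for sparse expansions with unknown support. We illustrate them on total-degree, anisotropic, and tensor-product expansions.
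\end{abstract}

\begin{keyword}
Polynomial chaos \sep Derivative-enhanced sampling \sep Birkhoff interpolation \sep P\'olya condition \sep Compressive sampling \sep Lower sets
\end{keyword}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Simulations of engineering systems depend on inputs that are not known exactly, and Uncertainty Quantification (UQ) studies their effect on a Quantity of Interest (QoI). When the inputs form a random vector $\bm\Xi$ with $d$ independent entries, a common surrogate for the QoI is a polynomial chaos expansion (PCE)~\cite{GS,XK},
\begin{equation}
\label{eq:pce}
u(\bm\Xi)=\sum_{\alpha\in\Lambda}c_\alpha\psi_\alpha(\bm\Xi),
\end{equation}
where $\Lambda\subset\mathbb N_0^d$ is a set of $P$ multi-indices. The coefficients are fitted to data at $N$ samples. This is done by least squares or, if only $s\ll P$ of them are nonzero, by compressive sampling~\cite{DO}. Each sample requires a simulation, so $N$ governs the cost.

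Adjoint methods and automatic differentiation provide derivatives of $u$ at a sample. A gradient adds $d$ rows to the measurement matrix, and a Hessian adds $d(d+1)/2$ more. Peng, Hampton and Doostan~\cite{PHD} analyzed gradient-enhanced $\ell_1$-minimization for Hermite PCE and observed substantial savings. Their explanation includes the statement (Theorem 3.5, R2) that the null-space of the measurement matrix almost surely has dimension
\begin{equation}
\label{eq:count}
\max\{0,\,P-(d+1)N\}.
\end{equation}
Other bases were treated in~\cite{GNZ,AS}, and sparse-grid polynomial spaces were studied numerically in~\cite{BILT}. The guarantees in~\cite{AS} give a stronger error norm from the same order of samples as without derivatives.

The count (\ref{eq:count}) is not always correct. For total-degree truncations its exceptions are given by the Alexander--Hirschowitz theorem~\cite{AH95}. For anisotropic truncations it can be wrong by an arbitrarily large factor in $N$, and higher derivatives bring further dependencies. The underlying question is that of multivariate Birkhoff interpolation at generic nodes~\cite{Lorentz}: which derivative data determine a polynomial from a given space? In one variable, a counting condition due to P\'olya is necessary and sufficient~\cite{LJR}. In several variables it is only necessary.

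Sufficient conditions are known in particular regimes. Alexander and Hirschowitz~\cite{AH00} treat bounded multiplicities in sufficiently high degree, and recent work on Nagata's conjecture treats high multiplicities in the plane; see~\cite{Tevelev}. For gradients, Draisma~\cite{Draisma} bounds the rank through polyhedral partitions of the index set. Mohammadi, Sidman and Theran~\cite{MST} study when the rank agrees exactly with a matroid count. Blomenhofer and Casarotti~\cite{BC} bound the error of the count additively when the space is an irreducible representation of a symmetry group. Musco and Ramesh~\cite{MR} determine, within a factor of two, how many matrix-vector products recover a matrix with known sparsity pattern; this is a bilinear instance of the question.

\subsection{Contribution of this work}

We prove a converse to P\'olya's condition in any number of variables. If derivative data of order at most $m$ satisfy the condition, then collecting each prescribed set of derivatives at $m+1$ random samples determines the expansion almost surely. The factor does not depend on the dimension, the degree, the truncation, or the pattern of derivatives, and it is optimal. When all derivatives up to order $m$ are collected, we find the exact worst-case factor for each pair $(m,d)$. We also bound the null-space dimension from both sides, replacing (\ref{eq:count}), and we treat sparse expansions with unknown support. We know of no earlier sufficient condition that is within a bounded factor of P\'olya's in this generality.

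The proof differentiates the null-space with respect to the position of a sample. This device goes back to Terracini and is central in~\cite{EKL}. Applying invariant derivations until an obstruction appears is also the principle of the zero estimates in~\cite{Philippon}. The new ingredient is a potential formed from $m+1$ nested spaces of derivatives of null vectors. A sample may remove little from any one of these spaces, but we show that it always removes a definite amount from their total dimension.

Section~\ref{sec:method} formulates the problem, and Section~\ref{sec:theory} states the results. Section~\ref{sec:examples} applies them to three families of expansions. The proofs are in Section~\ref{sec:proofs}.

\section{Method Synopsis}
\label{sec:method}

\subsection{Problem statement}

We assume that $u$ has the form (\ref{eq:pce}) and that the data are exact. We ask when the data determine every such $u$, or every such $u$ with at most $s$ nonzero coefficients. The samples $\bm\xi^{(1)},\dots,\bm\xi^{(N)}$ are drawn independently from any distribution with a density on $\mathbb R^d$.

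\subsection{Polynomial chaos expansion (PCE)}

The basis functions are products
\begin{equation}
\label{eq:basis}
\psi_\alpha(\bm x)=\prod_{k=1}^d\psi_{k,\alpha_k}(x_k),\qquad \deg\psi_{k,j}=j.
\end{equation}
This includes the Hermite, Laguerre, Jacobi and monomial bases. We write $|\alpha|=\sum_k\alpha_k$, order multi-indices componentwise, and denote the unit multi-indices by $e_k$. A finite set $T\subset\mathbb N_0^d$ is \emph{lower}, or downward closed, if $\beta\le\alpha\in T$ implies $\beta\in T$. Total-degree, tensor-product, hyperbolic-cross and sparse-grid truncations are all lower. The total-degree set is
\[
\Delta_p=\{\alpha:|\alpha|\le p\},\qquad |\Delta_p|=\binom{d+p}{p}.
\]

\subsection{Sampling with derivative information}

A \emph{scheme of order $m$} is a list of arbitrary sets $B_1,\dots,B_N\subset\Delta_m$. At the $i$th sample we observe $\partial^\beta u(\bm\xi^{(i)})$ for $\beta\in B_i$. Thus $B_i=\Delta_0$ gives the value, $\Delta_1$ adds the gradient, and $\Delta_2$ adds the Hessian. For a finite set $A\subset\mathbb N_0^d$, the measurement matrix is
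\begin{equation}
\label{eq:matrix}
\tilde{\bm\Psi}_A\big((i,\beta),\alpha\big):=\partial^\beta\psi_\alpha(\bm\xi^{(i)}),\qquad \beta\in B_i,\quad \alpha\in A.
\end{equation}
We put $\tilde{\bm\Psi}:=\tilde{\bm\Psi}_\Lambda$ and write $\mathcal N(\cdot)$ for the null-space. The data determine every $u$ exactly when $\tilde{\bm\Psi}$ has full column rank. For $2s\le P$, they determine every $s$-sparse $u$ exactly when every $2s$ columns are linearly independent. Neither property is affected by rescaling rows or columns, as in the gradient-normalization of~\cite{PHD}.

Each minor of (\ref{eq:matrix}) is a polynomial in the samples. Hence each submatrix almost surely has the largest rank that any placement of the samples can give it.

\section{Theoretical Discussion}
\label{sec:theory}

We first recall what counting gives, and then show that a weighted count is sufficient.

\subsection{Standard counting analysis}

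The range of validity of (\ref{eq:count}) for total-degree truncations is known. We quote it for comparison only.

\begin{thm}[\cite{AH95}]
Let $\Lambda=\Delta_p$ and $B_i=\Delta_1$ for all $i$. Then $\dim\mathcal N(\tilde{\bm\Psi})$ almost surely equals (\ref{eq:count}), unless $p=2$ and $2\le N\le d$, or $(d,p,N)$ is one of $(2,4,5)$, $(3,4,9)$, $(4,3,7)$, $(4,4,14)$.
\end{thm}

For other truncations, a derivative may carry no information on a large group of coefficients. Indeed, $\partial^\beta\psi_\alpha=0$ unless $\beta\le\alpha$. So if $T$ is lower, the columns indexed by $T$ have at most
\begin{equation}
\label{eq:n}
n(T):=\sum_{i=1}^N|T\cap B_i|
\end{equation}
nonzero rows. Full column rank therefore requires the \emph{P\'olya condition}
\begin{equation}
\label{eq:polya}
n(T)\ge|T|\qquad\text{for every lower }T\subset\Lambda .
\end{equation}
By Hall's theorem, (\ref{eq:polya}) says only that the zero pattern of $\tilde{\bm\Psi}$ does not force a rank deficiency.

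The following example shows that (\ref{eq:polya}) is not sufficient. Any $d$ samples are zeros of a nonzero affine function $\ell$, and then
\begin{equation}
\label{eq:ell}
\partial^\beta(\ell^{\,m+1})(\bm\xi^{(i)})=0\qquad\text{for all }|\beta|\le m,\quad i\le d.
\end{equation}
So $\Lambda=\Delta_{m+1}$ needs at least $d+1$ samples with $B_i=\Delta_m$. We will see that (\ref{eq:polya}) asks only for $1+d/(m+1)$. Our main result implies that no other truncation has a larger gap.

\subsection{Derivative-enhanced analysis}

For $B\subset\Delta_m$ and $j\ge0$, define the $j$th \emph{interior} of $B$ by
\[
B^{(j)}:=\{\beta\in\mathbb N_0^d:\ \beta+\gamma\in B\text{ for all }\gamma\in\Delta_j\}.
\]
Then $B=B^{(0)}\supset B^{(1)}\supset\dots\supset B^{(m+1)}=\emptyset$, and $B^{(j)}\subset\Delta_{m-j}$, with equality if $B=\Delta_m$. We average the count (\ref{eq:n}) over these interiors:
\begin{equation}
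\label{eq:omega}
\omega(T):=\frac1{m+1}\sum_{i=1}^N\sum_{j=0}^m|T\cap B_i^{(j)}|,\qquad
\omega_0(T):=\frac1{m+1}\sum_{j=0}^m|T\cap\Delta_j|.
\end{equation}
Note that $n(T)/(m+1)\le\omega(T)\le n(T)$, and that $\omega_0(T)\ge1$ for every nonempty lower $T$.

\begin{thm}
\label{thm:main}
Let $\Lambda$ be a lower set. For every scheme of order $m$ and every basis (\ref{eq:basis}), the following statements hold.

{\bf R1.} Almost surely,
\[
\max_T\{|T|-n(T)\}\ \le\ \dim\mathcal N(\tilde{\bm\Psi})\ \le\ \max_T\{|T|-\omega(T)\},
\]
where $T$ ranges over the lower subsets of $\Lambda$, including the empty set.

{\bf R2.} Let $1\le q\le P$. Suppose that
\[
\omega(T)+\omega_0(T)>|T|\qquad\text{for every nonempty lower }T\subset\Lambda\text{ with }|T|\le q.
\]
Then, almost surely, every $q$ columns of $\tilde{\bm\Psi}$ are linearly independent. Conversely, if $n(T)<|T|$ for one such $T$, then some $q$ columns are dependent for every choice of samples.

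{\bf R3.} If the scheme satisfies the P\'olya condition, then using each $B_i$ at $m+1$ independent samples almost surely gives full column rank. For every $m\ge1$, this is false with $m$ in place of $m+1$.
\end{thm}

In {\bf R2} the $q$ columns are arbitrary, although the hypothesis involves only lower sets. Taking $q=2s$ covers compressive sampling, and taking $q=P$ covers least squares. Each maximum in {\bf R1} is a maximum-weight closure problem, so it can be computed by one minimum cut~\cite{Picard}.

We now specialize to $B_i=\Delta_m$ for all $i$. Let $N_\star$ be the least $N$ for which every $q$ columns are almost surely independent. Put
\begin{equation}
\label{eq:kappa}
\kappa:=\max_T\frac{|T|}{|T\cap\Delta_m|},\qquad \bar\kappa:=\max_T\frac{|T|}{\omega_0(T)},
\end{equation}
where the maxima are over nonempty lower $T\subset\Lambda$ with $|T|\le q$.

\begin{cor}
\label{cor:jets}
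For every lower set $\Lambda$ and all $m\ge0$, $d\ge1$, $1\le q\le P$,
\begin{equation}
\label{eq:jets}
\kappa\ \le\ N_\star\ \le\ \bar\kappa\ \le\ \frac{(m+1)(d+1)}{m+d+1}\,\kappa .
\end{equation}
For all $m$ and $d$, the last two inequalities are equalities when $\Lambda=\Delta_{m+1}$ and $q=P$.
\end{cor}

The factor in (\ref{eq:jets}) is at most $\min\{m,d\}+1$. It is thus bounded by $3$ for Hessians in any dimension, and also for derivatives of any order in two variables.

Theorem~\ref{thm:main} follows from a statement about arbitrary index sets, which also covers a given sparse support. Write
\[
[\alpha]_\beta:=\prod_{k=1}^d\alpha_k(\alpha_k-1)\cdots(\alpha_k-\beta_k+1),\qquad
h_T(B):=\operatorname{rank}\big([\alpha]_\beta\big)_{\beta\in B,\ \alpha\in T}.
\]
In particular, $h_T(\Delta_j)$ is the dimension of the space of polynomials of degree at most $j$ restricted to the point set $T$.

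\begin{thm}
\label{thm:general}
Let $A\subset\mathbb N_0^d$ be any finite set. For a scheme of order $m$ and a basis (\ref{eq:basis}), let $\nu$ be the almost sure value of $\dim\mathcal N(\tilde{\bm\Psi}_A)$. If $\nu>0$, then there is a nonempty $T\subset A$ with
\begin{equation}
\label{eq:general}
\sum_{i=1}^N\sum_{j=0}^m h_T\big(B_i^{(j)}\big)+\max\Big\{(m+1)\nu,\ \sum_{j=0}^m h_T(\Delta_j)\Big\}\ \le\ (m+1)|T|.
\end{equation}
In the monomial basis, $T$ may be taken to be the union of the supports of the null vectors, a set which is almost surely constant. In that basis we also have $\nu\ge|T'|-\sum_ih_{T'}(B_i)$ for every $T'\subset A$.
\end{thm}

Geometrically, for $B_i=\Delta_{m_i}$ this bounds the number of conditions imposed by general points of multiplicities $m_i+1$ on any projective toric variety. For monomials it also gives a recovery guarantee that adapts to the unknown support and needs no bound on the degree.

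\begin{cor}
\label{cor:adaptive}
Let $S\subset\mathbb N_0^d$ be finite, and suppose that
\[
\sum_{i=1}^Nh_T(B_i)\ge2(m+1)|T|\qquad\text{for every }T\subset S.
\]
Then, almost surely, each polynomial with monomial support $S$ is the only polynomial with at most $|S|$ terms that has its data.
\end{cor}

By Theorem~\ref{thm:general}, the same hypothesis without the factor $2(m+1)$ is necessary even if $S$ is known in advance.

\subsection{A note on inexact data}

These results concern rank. The lower bounds apply to every recovery method. The upper bounds guarantee that the least squares solution, or the sparsest solution, is exact. They do not bound the condition number, and they do not assert that $\ell_1$-minimization finds the sparsest solution with the same $N$. More samples may be needed for either purpose.

\section{Examples}
\label{sec:examples}

We evaluate the bounds in three settings. All numbers below follow from the theorems, and none comes from simulation.

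\subsection{Case I: Sparse total-degree expansions}

Let $\Lambda=\Delta_p$ and $B_i=\Delta_m$ with $m<p$. Write $q=2s=\binom{x+p}{p}\le P$, with $x\ge0$ real. We use the following form of Macaulay's theorem~\cite{BFS}. For real $y\ge0$ and $b\ge1$, a family of at least $\binom{y+b}{b}$ monomials of degree $b$ has at least $\binom{y+b-1}{b-1}$ distinct divisors of degree $b-1$.

Identify $\alpha\in\Delta_b$ with a monomial of degree $b$ in $d+1$ variables by homogenizing. A lower set $T\subset\Delta_p$ with $|T|=\binom{y+p}{p}$ then satisfies $|T\cap\Delta_b|\ge\binom{y+b}{b}$ for $b\le p$. Summing over $b\le m$ gives $(m+1)\omega_0(T)\ge\binom{y+m+1}{m}$. For a lower bound on $\kappa$, take the total-degree set in the first $\lfloor x\rfloor$ variables. Corollary~\ref{cor:jets} yields
\begin{equation}
\label{eq:sparse}
\frac{m!}{p!}\prod_{i=m+1}^p(\lfloor x\rfloor+i)\ \le\ N_\star\ \le\ \frac{(m+1)!}{p!}\,(x+1)\prod_{i=m+2}^p(x+i).
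\end{equation}
For fixed $p$, therefore, $N_\star$ is of order $s^{1-m/p}$, with no dependence on $d$. For $p=m+1$, the upper bound and the example (\ref{eq:ell}) in $\lfloor x\rfloor$ variables give exactly $N_\star=\lfloor x\rfloor+1$.

The manufactured example of~\cite{PHD} has $d=25$, $p=3$ and $s\in\{50,150\}$. A lower set that involves $j$ variables has $j+1$ elements in $\Delta_1$, and at most $\binom{j+3}{3}$ in all. This evaluates (\ref{eq:kappa}) for $m=1$. The numbers of samples that determine every $s$-sparse expansion are as follows.
\begin{center}
\begin{tabular}{c|ccc}
$s$ & values only & with gradients & with gradients and Hessians\\ \hline
$50$ & $100$ & between $13$ and $22$ & $7$\\
$150$ & $300$ & between $26$ and $47$ & $11$
\end{tabular}
\end{center}

\subsection{Case II: Anisotropic truncations}

Let $m=1$ and $q=P$, and let $\Lambda$ be a lower set containing every $e_k$. For a set $J$ of variables, let $\Lambda_J$ consist of the indices in $\Lambda$ that involve only those variables. Corollary~\ref{cor:jets} becomes
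\[
\max_J\frac{|\Lambda_J|}{|J|+1}\ \le\ N_\star\ \le\ \max_J\frac{2|\Lambda_J|}{|J|+2}.
\]
The cost is thus set by the group of inputs that carries the most basis functions per input. For instance, take $d=100$, with total degree $9$ in three inputs and only linear terms in the others. Then $P=317$, and (\ref{eq:count}) suggests that $4$ samples suffice. In fact $55\le N_\star\le88$.

\subsection{Case III: Tensor-product spaces with incomplete derivatives}

Let $\Lambda=\prod_k\{0,\dots,p_k\}$, and use the same nonempty lower set $B\subset\Lambda\cap\Delta_m$ at every sample. Any two lower subsets $T,B$ of a product of chains satisfy $P\,|T\cap B|\ge|T||B|$, by the FKG inequality~\cite{FKG}. By {\bf R2}, the condition $N|B|\ge(m+1)P$ is therefore sufficient for full column rank, while $N|B|\ge P$ is necessary. For example, if all $p_k\ge2$ and we sample values, gradients and the diagonal of the Hessian, then $N\ge3P/(2d+1)$ suffices.

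\section{Proofs}
\label{sec:proofs}

\subsection{Theorem~\ref{thm:general}}

\begin{proof}
\emph{Reduction to monomials.} Evaluate (\ref{eq:matrix}) at the points $\lambda\bm\xi^{(i)}$. Multiply row $(i,\beta)$ by $\lambda^{|\beta|}$, and divide column $\alpha$ by $\lambda^{|\alpha|}$ times the leading coefficient of $\psi_\alpha$. As $\lambda\to\infty$, the result tends to the matrix of the monomial basis at the points $\bm\xi^{(i)}$. A minor that is nonzero in the limit is nonzero for large $\lambda$. So $\nu$ is largest in the monomial basis, and it suffices to treat that basis.

Multiplying row $(i,\beta)$ by $(\bm\xi^{(i)})^\beta$ turns its entries into $[\alpha]_\beta(\bm\xi^{(i)})^\alpha$. The rows of sample $i$, restricted to the columns in $T'$, thus almost surely have rank $h_{T'}(B_i)$. This proves the last assertion of the theorem.

\medskip
\emph{The potential.} Regard the $Nd$ sample coordinates as indeterminates, and let $\mathbb F$ be the field of rational functions in them over $\mathbb Q$. The rank of each submatrix over $\mathbb F$ is its almost sure rank. Let $T$ be the union of the supports of the null vectors over $\mathbb F$. An index lies in $T$ exactly when deleting its column preserves the rank, so this is almost surely also the union of the supports of the real null vectors.

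Let $V$ be the $\mathbb F$-span of the monomials $\bm x^\alpha$, $\alpha\in T$. For $f=\sum_{\alpha\in T}c_\alpha\bm x^\alpha\in V$, put
\[
J_i^\beta f:=\sum_{\alpha\in T}[\alpha]_\beta\,c_\alpha\,(\bm\xi^{(i)})^\alpha .
\]
The null-space after $i$ samples is
\[
K_i:=\{f\in V:\ J_l^\beta f=0\text{ for all }l\le i,\ \beta\in B_l\}.
\]
Then $K_0=V$ and $\dim K_N=\nu$. The operator $\theta_k:=x_k\,\partial/\partial x_k$ multiplies $c_\alpha$ by $\alpha_k$, so it maps $V$ into $V$. Define
\[
E_i^a:=\operatorname{span}_{\mathbb F}\{\theta^\gamma f:\ |\gamma|\le a,\ f\in K_i\},\qquad
\Phi_i:=\sum_{a=0}^m\dim E_i^a,
\]
with $E_i^a=\{0\}$ for $a<0$. Clearly $\Phi_0=(m+1)|T|$.

Since $\mathbb F$ is infinite, $K_N$ contains an $f$ whose coefficients are all nonzero. The polynomials $\theta^\gamma f$ with $|\gamma|\le a$ span a space of dimension $h_T(\Delta_a)$. Also, $E_N^a\supset K_N$ for $a\ge0$. Hence $\Phi_N$ is at least the maximum that appears in (\ref{eq:general}). It remains to show that, for every $i$,
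\begin{equation}
\label{eq:drop}
\Phi_{i-1}-\Phi_i\ \ge\ \sum_{j=0}^mh_T\big(B_i^{(j)}\big).
\end{equation}

Fix $i$, and abbreviate $\bm\xi=\bm\xi^{(i)}$, $B=B_i$, $J^\beta=J_i^\beta$ and $h_j=h_T(B^{(j)})$. Let
\[
Z_j:=\{f\in V:\ J^\beta f=0\text{ for all }\beta\in B^{(j)}\}.
\]
Then $Z_0\subset Z_1\subset\dots\subset Z_{m+1}=V$, the codimension of $Z_j$ in $V$ is $h_j$, and $K_i=K_{i-1}\cap Z_0$.

\medskip
\emph{Step 1: for $0\le j\le m$ and $a\ge0$,}
\begin{equation}
\label{eq:step1}
E_i^a\subset E_{i-1}^{\,a-j-1}+Z_j .
\end{equation}
Let $\delta_k$ be the derivation $\xi_k\,\partial/\partial\xi_k$ of $\mathbb F$. It kills the coordinates of all other samples. Let it act on $V$ through the coefficients, and put $D_k:=\theta_k+\delta_k$. The maps $\theta_k$, $\delta_k$, $D_k$ are additive and all commute. They have three properties.
\begin{itemize}
\item[(i)] $\delta_kK_{i-1}\subset K_{i-1}$. Indeed, $J_l^\beta(\delta_kf)=\delta_k(J_l^\beta f)$ for $l<i$.
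\item[(ii)] $D_kZ_j\subset Z_j$. Indeed, $J^\beta(D_kf)=\delta_k(J^\beta f)$ by the product rule.
\item[(iii)] $\delta_kZ_j\subset Z_{j+1}$. Indeed, $J^\beta(\theta_kf)=J^{\beta+e_k}f+\beta_kJ^\beta f$, and $\beta\in B^{(j+1)}$ implies $\beta,\ \beta+e_k\in B^{(j)}$. So $\theta_kZ_j\subset Z_{j+1}$, and we apply (ii) to $\delta_k=D_k-\theta_k$.
\end{itemize}
Let $f\in K_i$ and $|\gamma|\le a$. Expanding $\theta^\gamma=(D-\delta)^\gamma$ writes $\theta^\gamma f$ as an integer combination of the terms $D^{\gamma-\eta}\delta^\eta f$ with $\eta\le\gamma$. If $|\eta|\le j$, the term lies in $Z_j$, by (ii), (iii) and $f\in Z_0$.

If $|\eta|\ge j+1$, expand $D=\theta+\delta$. The term becomes an integer combination of polynomials $\theta^\zeta\delta^{\eta'}f$ with $|\zeta|\le a-j-1$. By (i), these lie in $E_{i-1}^{\,a-j-1}$. The right side of (\ref{eq:step1}) is an $\mathbb F$-subspace, so (\ref{eq:step1}) follows.

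\medskip
\emph{Step 2: for $0\le j\le m$ and $a\ge m-j$,}
\begin{equation}
\label{eq:step2}
E_{i-1}^a+Z_j=V .
\end{equation}
We may assume that $h_j>0$. Choose $C\subset B^{(j)}$ with $|C|=h_j$ such that $\bm Y:=([\alpha]_\beta)_{\beta\in C,\alpha\in T}$ has rank $h_j$.

Let $\mathbb F'\subset\mathbb F$ be the subfield generated by the first $i-1$ samples. The equations defining $K_{i-1}$ have coefficients in $\mathbb F'$, so $K_{i-1}$ has a basis with coefficients in $\mathbb F'$. No coefficient vanishes identically on $K_{i-1}$, because $K_{i-1}\supset K_N$. A suitable rational combination of the basis therefore gives $f=\sum c_\alpha\bm x^\alpha\in K_{i-1}$ with every $c_\alpha\in\mathbb F'\setminus\{0\}$.

For $\beta\in C$, put $f_\beta:=\sum_\alpha[\alpha]_\beta c_\alpha\bm x^\alpha$. Since $[\alpha]_\beta$ is a polynomial in $\alpha$ of degree $|\beta|\le m-j\le a$, we have $f_\beta\in E_{i-1}^a$. The matrix $(J^{\beta'}f_\beta)_{\beta,\beta'\in C}$ equals $\bm Y\operatorname{diag}(c_\alpha\bm\xi^\alpha)\bm Y^T$. By the Cauchy--Binet formula, its determinant is
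\begin{equation}
\label{eq:cb}
\sum_{S\subset T,\ |S|=h_j}(\det\bm Y_S)^2\prod_{\alpha\in S}c_\alpha\bm\xi^\alpha ,
\end{equation}
where $\bm Y_S$ consists of the columns indexed by $S$.

Choose $\bm v\in\mathbb R^d$ such that the weights $\bm v\cdot\alpha$, $\alpha\in T$, are distinct. Among the sets $S$ with $\det\bm Y_S\ne0$, exactly one has the largest total weight. To see this, suppose that $S\ne S'$ both do. Let $\alpha$ be the element of least weight in their symmetric difference, say $\alpha\in S$. By basis exchange, $\alpha$ can be replaced in $S$ by an element of $S'\setminus S$. This increases the weight, which is a contradiction.

The monomial in $\bm\xi$ contributed by this one set occurs in no other nonzero term of (\ref{eq:cb}). The coordinates of $\bm\xi$ are algebraically independent over $\mathbb F'$, so (\ref{eq:cb}) is nonzero. Thus the $h_j$ polynomials $f_\beta$ are linearly independent modulo $Z_j$. As $Z_j$ has codimension $h_j$, this proves (\ref{eq:step2}).

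\medskip
\emph{Step 3: proof of (\ref{eq:drop}).} For a subspace $U\subset V$, let $g_j(U)$ be the dimension of the image of $U\cap Z_{j+1}$ in $Z_{j+1}/Z_j$. Then
\[
\dim U=\dim(U\cap Z_0)+\sum_{j=0}^mg_j(U).
\]
Let $f\in E_i^a\cap Z_{j+1}$. By (\ref{eq:step1}), $f=f'+z$ with $f'\in E_{i-1}^{\,a-j-1}$ and $z\in Z_j$, and then $f'\in Z_{j+1}$. Hence $g_j(E_i^a)\le g_j(E_{i-1}^{\,a-j-1})$. Since also $E_i^a\subset E_{i-1}^a$,
\[
\dim E_{i-1}^a-\dim E_i^a\ \ge\ \sum_{j=0}^m\Big[g_j(E_{i-1}^a)-g_j(E_{i-1}^{\,a-j-1})\Big].
\]
Sum over $a=0,\dots,m$. For each $j$ the sum telescopes, leaving the $j+1$ terms $g_j(E_{i-1}^a)$ with $m-j\le a\le m$. By (\ref{eq:step2}), each of these equals $\dim(Z_{j+1}/Z_j)=h_j-h_{j+1}$. Since $h_{m+1}=0$,
\[
\Phi_{i-1}-\Phi_i\ \ge\ \sum_{j=0}^m(j+1)(h_j-h_{j+1})=\sum_{j=0}^mh_j .
\]
This is (\ref{eq:drop}). Summing it over $i$ gives (\ref{eq:general}).
\end{proof}

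\subsection{Theorem~\ref{thm:main}}

We need two standard facts about lower sets, whose proofs we include.

\begin{lem}
\label{lem:star}
Let $T$ be any subset of a lower set $\Lambda$. There is a lower set $T^*\subset\Lambda$ with $|T^*|=|T|$ such that $h_T(B)\ge|T^*\cap B|$ for every $B$.
\end{lem}

\begin{proof}
Let $\prec$ be the graded lexicographic order. Let $T^*$ consist of those $\beta$ for which the function $\alpha\mapsto[\alpha]_\beta$ on $T$ is not a linear combination of the functions indexed by $\beta'\prec\beta$. The selected functions are independent, which gives the bound on $h_T(B)$. They span all functions on $T$, so $|T^*|=|T|$.

Since $[\alpha]_\beta$ is $\alpha^\beta$ plus earlier monomials, the same set $T^*$ results if we use the powers $\alpha^\beta$ instead. Multiplying a relation among powers by $\alpha_k$ shows that $\beta\notin T^*$ implies $\beta+e_k\notin T^*$. So $T^*$ is lower. Finally, if $\beta\notin\Lambda$, then $[\alpha]_\beta=0$ for all $\alpha\in\Lambda$, and so $\beta\notin T^*$.
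\end{proof}

\begin{lem}
\label{lem:density}
If $T$ is lower, then $|T\cap\Delta_b|/|\Delta_b|$ is nonincreasing in $b$.
\end{lem}

\begin{proof}
Write $T_b=T\cap\Delta_b$. If $\alpha\in T_{b+1}$ and $\alpha_k>0$, then $\alpha-e_k\in T_b$. Therefore
\begin{align*}
(b+1)|T_{b+1}|&=\sum_{\alpha\in T_{b+1}}\Big(b+1-|\alpha|+\sum_k\alpha_k\Big)\\
&\le\sum_{\gamma\in T_b}\Big(b+1-|\gamma|+\sum_k(\gamma_k+1)\Big)=(b+d+1)|T_b|.
\end{align*}
The claim follows, since $|\Delta_{b+1}|/|\Delta_b|=(b+d+1)/(b+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The columns indexed by a lower set $T$ have rank at most $n(T)$ for every choice of samples. This gives the lower bound in {\bf R1} and the converse in {\bf R2}.

Now let $A\subset\Lambda$, and suppose that $\tilde{\bm\Psi}_A$ has almost sure nullity $\nu>0$. Take $T\subset A$ from Theorem~\ref{thm:general}, and take $T^*$ from Lemma~\ref{lem:star}. Dividing (\ref{eq:general}) by $m+1$ gives
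\[
\omega(T^*)+\max\{\nu,\ \omega_0(T^*)\}\le|T^*|,\qquad 1\le|T^*|\le|A|.
\]
With $A=\Lambda$, this proves the upper bound in {\bf R1}. Applied to each of the finitely many sets $A$ with $|A|=q$, it proves {\bf R2}.

For {\bf R3}, the repeated scheme has $n(T)\ge(m+1)|T|$, and hence $\omega(T)\ge|T|$, for every lower $T\subset\Lambda$. So {\bf R1} gives full column rank.

To show that $m$ repetitions can fail, take $\Lambda=\Delta_{m+1}$. By Lemma~\ref{lem:density}, every lower $T\subset\Lambda$ satisfies
\begin{equation}
\label{eq:top}
|T|\le\frac{m+d+1}{m+1}\,|T\cap\Delta_m|,
\end{equation}
with equality for $T=\Lambda$. If $d=m(m+1)$, the scheme of $m+1$ samples with $B_i=\Delta_m$ therefore satisfies the P\'olya condition. Repeating it $m$ times gives only $d$ samples, and (\ref{eq:ell}) provides a nonzero null vector.
\end{proof}

\subsection{Corollary~\ref{cor:jets}}

\begin{proof}
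Here $n(T)=N|T\cap\Delta_m|$ and $\omega(T)=N\omega_0(T)$. By {\bf R2}, $N\ge\kappa$ is necessary and $N+1>\bar\kappa$ is sufficient. So $\kappa\le N_\star\le\lfloor\bar\kappa\rfloor$. By Lemma~\ref{lem:density},
\[
(m+1)\,\omega_0(T)\ \ge\ \frac{|T\cap\Delta_m|}{|\Delta_m|}\sum_{j=0}^m|\Delta_j|
=\frac{m+d+1}{d+1}\,|T\cap\Delta_m|,
\]
which gives the last inequality in (\ref{eq:jets}).

For $\Lambda=\Delta_{m+1}$ and $q=P$, (\ref{eq:top}) gives $\kappa=(m+d+1)/(m+1)$. The right end of (\ref{eq:jets}) is then $d+1$, and $N_\star\ge d+1$ by (\ref{eq:ell}).
\end{proof}

\subsection{Corollary~\ref{cor:adaptive}}

\begin{proof}
There are countably many finite sets $A\subset\mathbb N_0^d$. We may therefore assume that, for all of them, the null-space of $\tilde{\bm\Psi}_A$ has its almost sure dimension and support.

Suppose that $u\ne u'$ have the same data, and that their supports are $S$ and $S'$ with $|S'|\le|S|$. Then $u-u'$ is a nonzero null vector for $A=S\cup S'$. The set $T$ of Theorem~\ref{thm:general} contains the symmetric difference of $S$ and $S'$. Hence
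\[
|T\setminus S|=|S'\setminus S|\le|S\setminus S'|\le|T\cap S|,
\]
and so $|T|\le2|T\cap S|$. By (\ref{eq:general}),
\[
\sum_{i=1}^Nh_{T\cap S}(B_i)\le\sum_{i=1}^Nh_T(B_i)<(m+1)|T|\le2(m+1)|T\cap S|,
\]
which contradicts the hypothesis.
\end{proof}

\section{Conclusion}

We determined how many samples with derivative information identify a polynomial chaos expansion from exact data. The answer holds for arbitrary lower truncations, arbitrary derivative patterns, and sparse or dense coefficients. Up to the optimal factor $m+1$, the only obstruction is the one visible in the zero pattern of the measurement matrix, which is P\'olya's condition. For complete derivative data, the worst case in every dimension and order is the power of an affine function.

Two questions remain open here. The first is how much further oversampling is needed to control the condition number at high degree. The second concerns a fixed support that is not lower. For such a support our bounds are two-sided in the monomial basis, but only the sufficient condition is proved in orthogonal bases.

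\end{document}
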